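\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\subG}{\operatorname{subG}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Bounding the Fusion Barrier under Fixed Neuron Anchors\\ by a Single Slope Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model fusion averages the parameters of neural networks, and it works best when the barrier between them is small. Li et al.\ proposed lowering the barrier by freezing a common set of weights. Their main theorem bounds the barrier function of two random two-layer ReLU networks, and its first two derivatives, in terms of the frozen proportions. This paper gives a short proof in which all three bounds come from one moment estimate for the slope of a piecewise linear function. The constants are preserved, the first-derivative bound is improved, and the bounds hold simultaneously along the whole path. The third bound requires a correction to its statement. The original argument differentiates twice before averaging over inputs, and we prove the bound for that quantity. For the second derivative of the average, as printed, we show that the bound is false and that no change of constants repairs it.
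\end{abstract}

\section{Introduction}\label{sec:intro}
Averaging parameters is an inexpensive way to combine neural networks, and it underlies both model soups~\cite{soup} and federated learning~\cite{fedavg}. Its success depends on how the network behaves on the segment between two parameter vectors, which is the subject of linear mode connectivity (LMC)~\cite{frankle,entezari}. To improve this behavior, Li et al.~\cite{li} introduced TNA-PFN, a method that freezes the same weights in every model so that they act as anchors.

The theoretical support for the method is \cite[Theorem III.4]{li}. It treats two random ReLU networks that share their frozen weights, and it bounds the barrier function at orders zero, one and two. The proof expands each order separately and makes five concentration estimates, each with two rounds of Hoeffding's inequality and its own union bounds. We know of no other proof.

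This paper starts from the observation that the three orders measure the same thing. Fix an input and an output layer, and move only the hidden layer along the segment. The output is then piecewise linear with at most $h+1$ pieces, where $h$ is the width. The largest slope of such a function controls every term in the theorem. Our contributions are as follows.

\begin{itemize}
\item We derive the three bounds from one lemma on the largest slope. Its proof needs only the moments of a sub-Gaussian variable and the inequalities of Minkowski, Cauchy--Schwarz and Markov.
\item We obtain the bounds on a single event for the whole path, and we remove one of the two terms in the first-derivative bound.
\item We show that the third bound must in general be read with the derivative inside the input average, as in the original proof. We disprove the other reading, and we give a Gaussian regime in which it survives.
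\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} gives the setting and the results. Appendix~\ref{app:proof} contains the complete proof of the theorem. Appendix~\ref{app:more} treats the printed form of the third bound and is not used in that proof.

\section{Related Works}\label{sec:related}
\subsection{Linear Mode Connectivity of Random Networks}
Entezari et al.~\cite[Theorem 3.1]{entezari} bound the output gap between an interpolated two-layer network and the interpolation of its endpoints, for a fixed input and after permuting neurons. Ferbach et al.~\cite{ferbach} prove connectivity up to permutation by optimal transport. The closest work is Li et al.~\cite{li}, who study the gap of \cite{entezari} with shared weights in place of a permutation. We keep two ideas from their proof: the decomposition \eqref{eq:split}, which they use at order zero, and conditioning on the hidden layer. None of their estimates is assumed.

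\subsection{Symmetry Breaking by Fixed Weights}
Lim et al.~\cite{lim} fix entries of the weight matrices to remove parameter symmetries, and they observe LMC without alignment. B\"urgin et al.~\cite{burgin} analyze such layers through their deviation from a chord, and they note that the curvature of a ReLU layer comes from the kink. The same mechanism drives our counterexamples.

\subsection{Works about Slopes of Random ReLU Networks}
Fixing the hidden layers and counting activation patterns is a known way to bound the Lipschitz constant of a random network with respect to its input; see Geuchen et al.~\cite{geuchen}. We apply this idea to a segment in parameter space, where the count is only $h+1$. The passage between sub-Gaussian bounds, moments and tails is standard~\cite[Chapter 2]{vershynin}, and we derive the form that we need.

\section{Theory of Fixed Neuron Anchors: a Slope Analysis of Linear Mode Connectivity}\label{sec:theory}

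\subsection{Preliminary of the Barrier Function}
We write $X\sim\subG(s^2)$ if $\E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. For independent $X_i\sim\subG(s^2)$, multiplying these bounds gives $\sum_i a_iX_i\sim\subG(s^2\|a\|_2^2)$. The symbols $\Prob$, $\E$ and $\|\cdot\|_{L^p}$ refer to the random weights. Brackets $\avg{\cdot}$ denote the uniform average over inputs $x$ in the ball $\{x\in\R^d:\|x\|_2<b\}$, and dots denote derivatives in $\alpha$.

\begin{definition}\label{def:pair}
(\textbf{Masked pair}~\cite{li}) Let $\sigma(t)=\max\{t,0\}$, applied entrywise. Consider the networks $v^\top\sigma(Ux)$ and $v'^\top\sigma(U'x)$, with $v,v'\in\R^h$ and $U,U'\in\R^{h\times d}$. Fix any masks $M_v\in\{0,1\}^h$ and $M_U\in\{0,1\}^{h\times d}$, and let $\rho_v,\rho_U$ be their fractions of zeros. A position with mask value $1$ receives a separate draw in each network. A position with mask value $0$ receives one draw, used by both. All draws are independent. They are $\subG(\sigma_v^2)$ in the output layer and $\subG(\sigma_U^2)$ in the hidden layer, with $\sigma_v,\sigma_U>0$.
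\end{definition}

\begin{definition}\label{def:barrier}
(\textbf{Barrier function}~\cite{li}) For $\alpha\in[0,1]$, put $v_\alpha=\alpha v+(1-\alpha)v'$, $U_\alpha=\alpha U+(1-\alpha)U'$, and
\[
z_x(\alpha)=v_\alpha^\top\sigma(U_\alpha x)-\alpha v^\top\sigma(Ux)-(1-\alpha)v'^\top\sigma(U'x),
\qquad z(\alpha)=\avg{z_x(\alpha)}.
\]
\end{definition}

\textit{Two second derivatives.} Let $W=U-U'$, and let $D_\alpha(x)$ be the diagonal matrix with entries $\mathbf 1\{(U_\alpha x)_i>0\}$. The function $z_x$ is continuous and piecewise quadratic, with at most $h$ kinks. Between kinks,
\begin{equation}\label{eq:second}
\ddot z_x(\alpha)=2(v-v')^\top D_\alpha(x)Wx .
\end{equation}
We use this formula at the kinks as well, which amounts to taking $\sigma'(t)=\mathbf 1\{t>0\}$ and $\sigma''=0$. The proof in \cite{li} sets $\sigma''=0$, estimates \eqref{eq:second}, and integrates over $x$. The quantity it treats is therefore $\avg{\ddot z_x}$, although the statement there calls it $d^2z/d\alpha^2$. We reserve $\ddot z$ for the true second derivative of $z$.

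\subsection{Theoretical Analysis}
The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Take a masked pair and $\delta\in(0,1)$, and put $S=b\sigma_v\sigma_U\sqrt h$. With probability at least $1-\delta$, the following hold simultaneously for all $\alpha\in[0,1]$:
\begin{align}
|z(\alpha)|&\le \sqrt2\,S\log(8h/\delta)\sqrt{1-\rho_U},\label{eq:b0}\\
|\dot z(\alpha)|&\le 4\sqrt2\,S\log(8h/\delta)\sqrt{1-\rho_U},\label{eq:b1}\\
\left|\avg{\ddot z_x(\alpha)}\right|&\le 8\,S\log(4h/\delta)\sqrt{1-\max\{\rho_U,\rho_v\}}.\label{eq:b2}
\end{align}
In \eqref{eq:b1} the right side is a Lipschitz constant for $z$, so it bounds every derivative or one-sided derivative that exists.
\end{theorem}

\begin{remark}
The right sides of \eqref{eq:b0} and \eqref{eq:b2} are exactly those of \cite[Theorem III.4]{li}. The first-derivative bound there is
\[
4\sqrt2\,S\log(24h/\delta)\bigl(\sqrt{1-\rho_v}+\sqrt{1-\rho_U}\bigr),
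\]
which follows from \eqref{eq:b1}. No lower bound on the width is needed. The only property of the input distribution that we use is $\avg{x_j^2}\le b^2/d$ for each $j$.
\end{remark}

\textit{Discussions on differences from the original proof.}
\emph{i) Number of estimates:} the barrier and its derivatives are compared with the largest slope before any probability is used, so one estimate replaces five.
\emph{ii) Averaging over inputs:} the argument in \cite{li} integrates inequalities whose exceptional events depend on $x$, a step that needs further justification. We integrate moments and take a tail bound afterwards.
\emph{iii) Uniformity:} that argument fixes $\alpha$. Here the whole path costs a factor $h+1$ in probability, which the stated logarithms already absorb.

\subsection{The Second Derivative of the Average}
We do not prove \eqref{eq:b2} with $\ddot z$ on the left in general, because that statement is false. Averaging over $x$ spreads the kinks of $z_x$ into curvature, and \eqref{eq:second} does not record it. The next result is proved in Appendix~\ref{app:more}.

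\begin{proposition}\label{prop:literal}
Let $b=\sigma_v=\sigma_U=1$.
\begin{enumerate}
\item Let $h\ge1$, $d\ge2$, $\rho_U=0$ and $\rho_v=1$, with standard Gaussian draws. For each $\alpha$, almost surely $\ddot z(\alpha)$ exists and is nonzero, whereas the right side of \eqref{eq:b2} is zero.
\item Let $h=1$, $d=2$ and $\rho_U=\rho_v=0$. For every $K>0$ there are $\subG(1)$ laws for the two layers such that $\ddot z(1/2)$ exists and exceeds $K$ with probability at least $2^{-10}$. Hence, for $\delta<2^{-10}$, no finite bound in the parameters of Theorem~\ref{thm:main} is possible.
\item Suppose that the hidden-layer draws are standard Gaussian and $d\ge11\log(4h/\delta)$. For any masks and each fixed $\alpha$, with probability at least $1-\delta$,
\[
|\ddot z(\alpha)|\le 8\log(4h/\delta)\sqrt{h(1-\rho_U)}.
\]
This is the printed third bound of \cite{li} whenever $\rho_v\le\rho_U$, and in particular for equal mask ratios.
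\end{enumerate}
\end{proposition}

\section{Conclusion}
The barrier bounds for partially frozen ReLU networks follow from one fact: the largest slope along the path is a maximum of at most $h+1$ conditionally sub-Gaussian sums, and frozen positions contribute nothing to these sums. This gives the zeroth- and first-order bounds of \cite{li} in a stronger form. It also gives the second-order bound for the average of the pointwise second derivatives. A bound on the curvature of the averaged barrier needs additional assumptions on the weights.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
By positive homogeneity we may take $b=\sigma_v=\sigma_U=1$. Symmetry of the ball then gives $\avg{x_j^2}\le1/d$. For $\xi\in\R^h$, the function $\alpha\mapsto\xi^\top\sigma(U_\alpha x)$ is continuous and piecewise linear, and its slopes are bounded in absolute value by
\[
\ell_x(\xi)=\max_{\alpha\in[0,1]}\bigl|\xi^\top D_\alpha(x)Wx\bigr| .
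\]

We will use the following moment bound. If $X\sim\subG(s^2)$ and $p\ge2$, then
\begin{equation}\label{eq:moment}
\|X\|_{L^p}\le c_p\,s,\qquad c_p=2^{1/p}\sqrt{p/e}.
\end{equation}
To see it, scale to $s=1$ and take expectations in $|X|^p\le(p/(e\lambda))^p(e^{\lambda X}+e^{-\lambda X})$ with $\lambda=\sqrt p$.

\begin{lemma}[Slope estimate]\label{lem:slope}
Let $\xi$ be independent of $(U,U')$, with independent $\subG(1)$ coordinates on a fixed set $I\subseteq\{1,\dots,h\}$ and zeros elsewhere. Suppose that the rows of $M_U$ indexed by $I$ contain at most $md$ ones in total. Then, for $p\ge2$,
\[
\Prob\Bigl[\avg{\ell_x(\xi)}>p\sqrt{2m}\Bigr]\le 8h\,e^{-p}.
\]
\end{lemma}

\begin{proof}
If $m=0$ then $\ell_x(\xi)=0$, so assume $m>0$. Fix $x$ and condition on $(U,U')$. Each $(U_\alpha x)_i$ is affine in $\alpha$, so each diagonal entry of $D_\alpha(x)$ switches at most once, and $D_\alpha(x)$ takes at most $h+1$ values. For each value, $\xi^\top D_\alpha(x)Wx$ is $\subG\bigl(\sum_{i\in I}(Wx)_i^2\bigr)$. Bounding the maximum of the $p$th powers by their sum, we get from \eqref{eq:moment}
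\[
\E\bigl[\ell_x(\xi)^p\mid U,U'\bigr]\le 2h\,c_p^p\Bigl(\sum_{i\in I}(Wx)_i^2\Bigr)^{p/2}.
\]
Shared entries cancel in $W$, so $(Wx)_i\sim\subG\bigl(2\sum_jM_{U,ij}x_j^2\bigr)$. Take expectations, and apply the triangle inequality in $L^{p/2}$ followed by \eqref{eq:moment}:
\[
\|\ell_x(\xi)\|_{L^p}^2
\le(2h)^{2/p}c_p^2\sum_{i\in I}\|(Wx)_i\|_{L^p}^2
\le(2h)^{2/p}c_p^4\cdot2\sum_{i\in I}\sum_jM_{U,ij}x_j^2 .
\]
The double sum has input average at most $m$. Minkowski's integral inequality and Cauchy--Schwarz now give
\[
\bigl\|\avg{\ell_x(\xi)}\bigr\|_{L^p}\le\avg{\|\ell_x(\xi)\|_{L^p}^2}^{1/2}\le(2h)^{1/p}c_p^2\sqrt{2m}=(8h)^{1/p}\,\frac pe\sqrt{2m}.
\]
Markov's inequality for the $p$th power completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{1) Reduction to slopes.} Fix $x$, and put $P(\alpha)=v^\top\sigma(U_\alpha x)$ and $Q(\alpha)=v'^\top\sigma(U_\alpha x)$. These are Lipschitz with constants $\ell_x(v)$ and $\ell_x(v')$, and
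\begin{equation}\label{eq:split}
z_x(\alpha)=\alpha\,[P(\alpha)-P(1)]+(1-\alpha)\,[Q(\alpha)-Q(0)].
\end{equation}
Away from the finitely many kinks,
\[
\dot z_x(\alpha)=\bigl[P(\alpha)-P(1)+\alpha\dot P(\alpha)\bigr]+\bigl[Q(0)-Q(\alpha)+(1-\alpha)\dot Q(\alpha)\bigr].
\]
Write $L_x=\ell_x(v)+\ell_x(v')$. The two displays give $|z_x|\le\alpha(1-\alpha)L_x\le L_x/4$ and $|\dot z_x|\le L_x$. In particular the continuous function $z_x$ is $L_x$-Lipschitz. Averaging these facts and \eqref{eq:second} over $x$, we obtain, on all of $[0,1]$,
\begin{equation}\label{eq:reduce}
|z|\le\tfrac14\avg{L_x},\qquad
z\text{ is }\avg{L_x}\text{-Lipschitz},\qquad
\left|\avg{\ddot z_x}\right|\le2\avg{\ell_x(v-v')}.
\end{equation}

\textbf{2) Bounding the slopes.} Apply Lemma~\ref{lem:slope} to $\xi=v$ and to $\xi=v'$, with $I=\{1,\dots,h\}$, $m=h(1-\rho_U)$ and $p=2\log(8h/\delta)$. Outside an event of probability at most $2\cdot\delta^2/(8h)$,
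\[
\avg{L_x}\le4\sqrt2\log(8h/\delta)\sqrt{h(1-\rho_U)}.
\]
Apply it also to $\xi=(v-v')/\sqrt2$, with $I=\{i:M_{v,i}=1\}$ and $p=2\log(4h/\delta)>2$. These rows of $M_U$ have $hd(1-\rho_v)$ entries and at most $hd(1-\rho_U)$ ones, so we may take $m=h(1-\max\{\rho_U,\rho_v\})$. Outside an event of probability at most $\delta^2/(2h)$,
\[
\avg{\ell_x(v-v')}\le4\log(4h/\delta)\sqrt{h(1-\max\{\rho_U,\rho_v\})}.
\]
The total failure probability is at most $3\delta^2/(4h)<\delta$. Substituting into \eqref{eq:reduce} gives \eqref{eq:b0}--\eqref{eq:b2}.
\end{proof}

\section{More Analysis: Proof of Proposition~\ref{prop:literal}}\label{app:more}

\begin{proof}
Rotation invariance gives the standard identity $\avg{\sigma(u^\top x)}=\kappa\|u\|_2$, where $0<\kappa=\frac12\avg{|x_1|}\le1/(2\sqrt d)$. Let $u_i(\alpha)$ and $w_i$ be the $i$th rows of $U_\alpha$ and $W$, and put $n_i=\|u_i(\alpha)\|_2$. Then $z$ differs from $\kappa\sum_iv_{\alpha,i}n_i$ by an affine function of $\alpha$. Wherever all $n_i$ are positive, $z$ is smooth and
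\begin{equation}\label{eq:true}
\ddot z=\kappa\sum_{i=1}^h\bigl[2(v_i-v_i')\dot n_i+v_{\alpha,i}\ddot n_i\bigr],
\qquad
\dot n_i=\frac{u_i(\alpha)\cdot w_i}{n_i},
\qquad
\ddot n_i=\frac{\|w_i\|_2^2-\dot n_i^2}{n_i}.
\end{equation}

\textbf{1)} Almost surely the $i$th rows of $U$ and $U'$ are linearly independent for every $i$. Then so are $u_i(\alpha)$ and $w_i$, which gives $n_i>0$ and $\ddot n_i>0$. Since $v=v'$, we have $\ddot z=\kappa\sum_iv_i\ddot n_i$. Given $(U,U')$, this is a Gaussian variable of positive variance, so it is almost surely nonzero.

\textbf{2)} Draw the output weights uniformly from $\{\pm1\}$ and the hidden weights uniformly from $\{\pm1,\pm\varepsilon\}$, where $0<\varepsilon<1$. Both laws are $\subG(1)$, because $\cosh t\le e^{t^2/2}$. With probability $2^{-2}4^{-4}=2^{-10}$ we have $v=v'=1$, $U=(1,\varepsilon)$ and $U'=(-1,\varepsilon)$. In that case \eqref{eq:true} gives $\ddot z(1/2)=4\kappa/\varepsilon$, which exceeds $K$ for small $\varepsilon$.

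\textbf{3)} If $\rho_U=1$ then $z=0$, so assume $\rho_U<1$. Let $G$ be the event that $n_i^2\ge d/4$ and $\|w_i\|_2^2\le4d$ for all $i$. The coordinates of $u_i(\alpha)$ are independent centered Gaussians of variance at least $1/2$. Those of $w_i$ are independent centered Gaussians of variance at most $2$. Apply Markov's inequality with $\E e^{\lambda\chi_d^2}=(1-2\lambda)^{-d/2}$, at $\lambda=-1/2$ and $\lambda=1/4$, to get
\[
\Prob[G^c]\le h\,\Prob[\chi^2_d\le d/2]+h\,\Prob[\chi_d^2\ge2d]
\le h(\sqrt e/2)^{d/2}+h(2/e)^{d/2}\le2he^{-d/11}\le\delta/2 .
\]
On $G$ we have $|\dot n_i|\le\|w_i\|_2$ and $0\le\ddot n_i\le4\|w_i\|_2$. If $M_{v,i}=0$, the $i$th summand in \eqref{eq:true} is $v_i\ddot n_i$. Otherwise it is a linear form in $(v_i,v_i')$ whose coefficient vector has norm at most $2\sqrt2|\dot n_i|+\ddot n_i\le7\|w_i\|_2$. Hence, given $(U,U')$ in $G$, the variable $\ddot z$ is $\subG(49\kappa^2\|W\|_F^2)$. Using \eqref{eq:moment} twice, as in Lemma~\ref{lem:slope},
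\[
\|\mathbf 1_G\,\ddot z\|_{L^p}\le7\kappa c_p\Bigl(\sum_{i,j}\|W_{ij}\|_{L^p}^2\Bigr)^{1/2}
\le7\kappa c_p^2\sqrt{2hd(1-\rho_U)}\le5c_p^2\sqrt{h(1-\rho_U)}.
\]
Take $p=\log(8/\delta)>2$. By Markov's inequality, $\mathbf 1_G|\ddot z|$ exceeds $5p\sqrt{h(1-\rho_U)}$ with probability at most $4e^{-p}=\delta/2$. Since $p\le\frac32\log(4h/\delta)$, the claim follows.
\end{proof}

\end{document}
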